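# Quantized Random Projections and the Value of Knowing the Projection Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Mitzenmacher and Slawski estimate the cosine similarity $\rho$ of two unit vectors in $\mathbb R^d$ by maximum likelihood from $k$ quantized Gaussian projections. Their likelihood averages over the projection matrix, although a decoder holding the random seed knows that matrix. We determine the order of the information lost in this way. Fix any symmetric $b$-bit scalar quantizer. For all $k\ge2$, $d\ge10$ and $0\le\rho<1$, revealing the matrix multiplies the Fisher information of a uniformly oriented pair by $1+\Theta(k\sqrt{1-\rho}/d)$, with constants depending only on the quantizer. Consequently, when $1\ll k\sqrt{1-\rho}\ll d$, no decoder improves on the asymptotic variance of their estimator by any constant factor, in the local minimax sense. This range includes cases with $k\gg d$, where both vectors can be accurately reconstructed. Whenever $k\sqrt{1-\rho}\ge1$, the local minimax squared error has order $\min\{(1-\rho)^{3/2}/k,\ (1-\rho)d/k^2\}$, and this order is attained in polynomial time.

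## 1 Introduction

A quantized random projection represents a vector $x$ by the code $Q(Ax)$, where $A$ is a Gaussian matrix with $k$ rows and $Q$ rounds each coordinate to $b$ bits. The case $b=1$ is Charikar's hash [4]. For general $b$, Li, Mitzenmacher and Slawski [15] analyze the maximum likelihood estimator (MLE) of the similarity $\rho$ from two codes. Its asymptotic variance is $1/(kI(\rho))$, and they show that the Fisher information $I(\rho)$ grows like $(1-\rho)^{-3/2}$. Their recommendations for $b$, and their Cramér–Rao argument against a quantized Johnson–Lindenstrauss (J-L) lemma, rest on this quantity.

That Cramér–Rao bound covers decoders that see only the codes. A system that encodes new queries also has $A$, at no additional storage cost per point. Given $A$, the cell frequencies used by the MLE need not be sufficient. It is therefore unclear how far the results of [15] can be improved with the very same codes.

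Several refinements of random projections reduce variance by retaining more about the points: their norms [14], their relation to reference vectors [11, 12], or an unquantized query [1, 13]. Closest to our question is the work on consistent reconstruction [8, 10] and on learning halfspaces [2], which recovers a point from $A$ and its signs with error $O(d/k)$. Combined with the triangle inequality, this guarantees an improvement over the MLE once $k\sqrt{1-\rho}\gg d^2$. It says nothing about smaller $k$, and gives no lower bound for estimating a single inner product.

We show that the transition occurs at $k\sqrt{1-\rho}\asymp d$, for Gaussian projections and any fixed quantizer of the type used in [15]. More precisely, the relative gain in Fisher information from knowing $A$ has the order of *the expected number of coordinates in which the two codes differ, divided by $d$*. This holds on both sides of the transition and uniformly as $\rho\to1$. When that expected number is large but $o(d)$, we obtain a minimax lower bound with the exact leading constant of [15], valid for all decoders. Above the transition, we give an estimator of optimal order whose squared error is smaller than the reconstruction guarantee by a factor of order $d$.

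**Notation.** We write $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive constants that depend only on the quantizer and may change between occurrences. The same applies to the constants in $O$, $\Theta$ and $\asymp$. For matrices, $\|\cdot\|$ is the Frobenius norm; for random variables, $\|\cdot\|_p$ is the $L^p$ norm. The standard normal densities on $\mathbb R$ and $\mathbb R^2$ are $\varphi$ and $\varphi_2$.

**Supplement:** All proofs follow the references.

## 2 Decoding with the projection matrix, its Fisher information, and implications

**Setup.** Let $x,x'\in\mathbb S^{d-1}$ with $\rho=\langle x,x'\rangle\in[0,1)$. Let $A\in\mathbb R^{k\times d}$ have independent $N(0,1)$ entries and rows $a_j$. As in [15], the quantizer $Q$ has thresholds
$$\mathcal T=\{0,\pm t_1,\dots,\pm t_{K-1}\},\qquad K=2^{b-1},$$
and $Q(z)$ identifies the interval containing $z$. The codes are $q=Q(Ax)$ and $q'=Q(Ax')$. The pairs $(q_j,q_j')$ are independent, and each has Fisher information $I(\rho)$.

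**Problem statement.** An estimator is any measurable function $\widehat\rho(A,q,q')$. Its risk at a fixed pair $x,x'$ is $\mathbf E(\widehat\rho-\rho)^2$, the expectation being over $A$. We ask when this risk can be smaller than $1/(kI(\rho))$.

**Fisher information with the matrix.** Once $A$ is observed, the orientation of the pair becomes a nuisance parameter. Let $\mathbf P_\rho$ be the law of $(A,q,q')$ when the pair is rotated by a uniformly random orthogonal map, independent of $A$. Call a statistic $T$ *invariant* if it is unchanged when $A$ is replaced by $AO$, with $O$ orthogonal and the codes held fixed. An invariant statistic has the same law under $\mathbf P_\rho$ as at every fixed pair of similarity $\rho$.

Let $\nu$ be the product of the Gaussian law of $A$ and counting measure on the codes. Then $\mathbf P_\rho$ has a density $p_\rho\le1$ with respect to $\nu$. Its *score* is the function $S\in L^2(\mathbf P_\rho)$ satisfying
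$$\frac{d}{d\rho}\mathbf E_\rho T=\mathbf E_\rho[TS]\qquad\text{for all }T\in L^2(\nu).\tag{1}$$
Thus $S=\dot p_\rho/p_\rho$ with the derivative taken weakly, and one-sided at $\rho=0$. Put $\mathcal I_{k,d}(\rho)=\mathbf E_\rho S^2$.

**Theorem 1.** *Fix $Q$. For all $k\ge2$, $d\ge10$ and $0\le\rho<1$, the score exists and*
$$c\,\frac{k^2}{d(1-\rho)}\ \le\ \mathcal I_{k,d}(\rho)-kI(\rho)\ \le\ C\,\frac{k^2}{d(1-\rho)}.$$
*Equivalently,*
$$\frac{\mathcal I_{k,d}(\rho)}{kI(\rho)}=1+\Theta\Big(\frac{k\sqrt{1-\rho}}{d}\Big).$$

The upper bound is the main part. Changing $\rho$ moves the boundaries of the quantization cells. One effect is to change the cell probabilities, which accounts for $kI(\rho)$. The remaining effect can be nearly undone by rotating the unknown pair. A rotation can steer only about $d$ projections independently, so we steer the roughly $d/2$ projections nearest to a threshold. A randomized choice of these rows removes all boundary terms from the others. The conversion of boundary terms into weights is in the spirit of Malliavin weights [6], and it uses a Stein–Haff type identity [9].

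**A lower bound for all decoders.** For $0<r\le1$, let $\mathcal P_r$ be the set of pairs with $r/2\le1-\rho\le r$.

**Theorem 2.** *Fix $Q$, and let $k\ge2$, $d\ge10$. Every estimator $\widehat\rho(A,q,q')$ satisfies*
$$\sup_{(x,x')\in\mathcal P_r}kI(\rho)\,\mathbf E(\widehat\rho-\rho)^2\ \ge\ \Big\{1+C\Big(\frac{k\sqrt r}{d}+\frac1{k\sqrt r}\Big)\Big\}^{-1}.$$

The right side tends to one when $1\ll k\sqrt r\ll d$. For $b=1$, the closed-form MLE attains this limit throughout that range (Supplement D). The range allows $k\gg d$. For example, with $k=d^{10}$ and $r=d^{-19}$, the decoder can locate each point to within $O(d^{-9})$. It still cannot improve asymptotically on the formula $1/(kI(\rho))$.

**Trade-off between $k$ and $b$.** Consider finitely many quantizers, such as those compared in [15], under a common bit budget $kb$. If $kb\sqrt{1-\rho}=o(d)$, revealing $A$ changes the information of each by a factor $1+o(1)$. The comparison through $I(\rho)/b$ then remains valid for decoders that know the matrix.

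**Growth of the information near $\rho=1$.** For fixed $k$ and $d$, the additional information has order $(1-\rho)^{-1}$. Hence knowing $A$ changes neither the exponent $3/2$ in [15, Theorem 1] nor its leading coefficient.

## 3 An estimator that uses the matrix and the minimax rate

When $k\sqrt{1-\rho}\gg d$, the matrix supplies most of the information. The following scheme extracts it up to a constant factor.

1. Form four disjoint blocks of $\lfloor k/4\rfloor$ rows.
2. On blocks 1 and 2, compute the unit vectors $\widehat x_1,\widehat x_2$ of maximum margin consistent with the signs of $q$. On blocks 3 and 4, compute $\widehat x_3,\widehat x_4$ in the same way from $q'$.
3. With $G_{ij}=\langle\widehat x_i,\widehat x_j\rangle$, return
$$\widetilde\rho=\min\Big\{1,\sqrt{\frac{(G_{13})_+(G_{24})_+}{G_{12}G_{34}}}\Big\},$$
or zero if the denominator is not positive.

Step 2 consists of four convex quadratic programs. Step 3 is Spearman's correction for attenuation [18], which cancels the shrinkage of the reconstructions. Their remaining errors are spread over $d-1$ directions, so each inner product sees only a small part of them.

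**Theorem 3.** *Fix $Q$, and let $k\ge2$, $d\ge10$.*

*(i) There is an absolute constant $C_0$ such that, for $k\ge C_0d$ and every pair with $0\le\rho<1$,*
$$\mathbf E(\widetilde\rho-\rho)^2\le C\Big\{\frac{(1-\rho)d}{k^2}+\frac{d^3}{k^4}\Big\}.$$

*(ii) If $0<r\le1$ and $k\sqrt r\ge1$, then*
$$\inf_{\widehat\rho}\ \sup_{\mathcal P_r}\ \mathbf E(\widehat\rho-\rho)^2\asymp\min\Big\{\frac{r^{3/2}}k,\ \frac{rd}{k^2}\Big\}.$$
*This order is attained by $\widetilde\rho$ if $k\sqrt r\ge C_0d$, and by the one-bit MLE otherwise.*

**Relative distance preservation.** Suppose that $\|x-x'\|^2=2(1-\rho)$ is to be estimated on $\mathcal P_r$ with relative root mean squared error $\varepsilon\le c$. By (ii) and monotonicity of the minimax risk in $k$, the necessary and sufficient number of projections is
$$k\asymp r^{-1/2}\min\{\varepsilon^{-2},\ \sqrt d\,\varepsilon^{-1}\}.$$
Knowing $A$ improves the dependence on $\varepsilon$ once $\varepsilon\ll d^{-1/2}$. The inverse dependence on distance, which obstructs a J-L lemma in [15], persists for every decoder.

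## 4 Conclusion

For Gaussian projections and a fixed scalar quantizer, the codes alone carry asymptotically all the Fisher information exactly when their expected Hamming distance is $o(d)$. Far beyond that point, using the matrix gives an unbounded improvement without re-encoding. We have not determined how the constants depend on $b$, nor the leading constant above the transition.

## References

[1] K. Balasubramanian, S. Bhandari, S. P. Kasiviswanathan. Query-dependent reading for quantized inner-product estimation: a minimax separation. arXiv:2610.24890, 2026.

[2] M.-F. Balcan, P. Long. Active and passive learning of linear separators under log-concave distributions. COLT, 2013. arXiv:1211.1082.

[3] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

[4] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.

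[5] L. Dicker. Variance estimation in high-dimensional linear models. Biometrika, 2014.

[6] E. Fournié, J.-M. Lasry, J. Lebuchoux, P.-L. Lions, N. Touzi. Applications of Malliavin calculus to Monte Carlo methods in finance. Finance Stoch., 1999.

[7] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[8] V. Goyal, M. Vetterli, N. Thao. Quantized overcomplete expansions in $\mathbb R^N$: analysis, synthesis, and algorithms. IEEE Trans. Inf. Theory, 1998.

[9] L. Haff. An identity for the Wishart distribution with applications. J. Multivariate Anal., 1979.

[10] L. Jacques, J. Laska, P. Boufounos, R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. IEEE Trans. Inf. Theory, 2013.

[11] K. Kang, W. P. Wong. Improving sign random projections with additional information. ICML, 2018.

[12] K. Kang, S. Kushnarev, W. P. Wong, R. Pratap, H. Yeo, Y. Chen. Improving hashing algorithms for similarity search via MLE and the control variates trick. ACML, 2021.

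[13] P. Li. Sign-full random projections. AAAI, 2019.

[14] P. Li, T. Hastie, K. Church. Improving random projections using marginal information. COLT, 2006.

[15] P. Li, M. Mitzenmacher, M. Slawski. Quantized random projections and non-linear estimation of cosine similarity. NIPS, 2016.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[17] D. von Rosen. Moments for the inverted Wishart distribution. Scand. J. Statist., 1988.

[18] C. Spearman. The proof and measurement of association between two things. Amer. J. Psychol., 1904.

# Supplement: Proofs

## A Preparations

Write $\rho=\cos2\alpha$ with $0<\alpha\le\pi/4$. Then $(d\rho/d\alpha)^2\asymp1-\rho\asymp\alpha^2$. In Sections A and B, scores are taken with respect to $\alpha$.

For invariant statistics we may take $x,x'=\cos\alpha\,e_1\pm\sin\alpha\,e_2$. Split $A=[Z\ \ B]$, where $Z$ has rows $\zeta_j\in\mathbb R^2$ and $B$ has $n=d-2$ columns.

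### A.1 A single projection

For a standard Gaussian $\zeta=(g,h)$, the two projections are $z,z'=g\cos\alpha\pm h\sin\alpha$. The label $\ell=(Q(z),Q(z'))$ partitions the $\zeta$-plane into convex polygonal cells that move with $\alpha$. Define
$$\delta(\zeta)=\operatorname{dist}(\{z,z'\},\mathcal T),\qquad \omega=\mathbf 1\{Q(z)\ne Q(z')\}.$$
The function $\delta$ is 1-Lipschitz, and $\{\delta\le t\}$ is a union of boundedly many strips of width $2t$. If $\omega=1$, a threshold lies within $|h|\sin\alpha$ of $g\cos\alpha$. Hence
$$\mathbf E[(1+|\zeta|)^4\mathbf 1\{\delta\le t\}]\le Ct,\qquad \mathbf E[\omega\mid h]\le C\alpha|h|,\qquad \omega\delta\le2\alpha|h|\,\omega.\tag{2}$$
Let $s=s(\ell)$ be the score of the label. Put $s_j=s(\ell_j)$ and $S^0=\sum_js_j$.

**Lemma A.1.** *We have $\|s-\omega\cot\alpha\|_4\le C$ and $\mathbf Es^2\asymp1/\alpha$. Moreover, the identity*
$$\frac d{d\alpha}\mathbf EF(\zeta,\ell)=\mathbf E[\sigma F+\xi\cdot\nabla_\zeta F]\tag{3}$$
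*holds for all bounded $F$ with bounded continuous $\zeta$-gradient, for each of the following choices of a function $\sigma(\zeta)$ and a vector field $\xi(\zeta)$.*

*(a) $\sigma=s$, and a field with $\|\xi\|_4\le C$.*

*(b) For any $\eta>0$, a pair $\sigma_\eta,\xi_\eta$ vanishing on $\{\delta\ge\eta/2\}$, with*
$$\mathbf E\sigma_\eta=0,\quad \mathbf E(\sigma_\eta-s)^2\le C(1+\eta^{-1}),\quad \mathbf E|\xi_\eta|^2\le C\eta,\quad |\xi_\eta|\le C(1+|\zeta|)^2.$$

*Proof.* On each cell we construct a velocity field $V=(g\tan\alpha+u/\cos\alpha,\ v)$ that follows the moving boundary. When $\zeta$ moves with velocity $V$, the total derivative of $g\cos\alpha$ is $u$. Those of $z$ and $z'$ are $u\pm(v\sin\alpha+h\cos\alpha)$.

*Cells with $\omega=1$.* Fix a smooth compactly supported $\beta$ with $\beta=0$ and $\beta'=1$ on $\mathcal T$. Set
$$u=\cot\alpha\,\frac{\beta(z)+\beta(z')}2,\qquad v=\cot\alpha\Big(\frac{\beta(z)-\beta(z')}{2\sin\alpha}-h\Big).$$
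The total derivatives of $z$ and $z'$ are $\beta(z)\cot\alpha$ and $\beta(z')\cot\alpha$, which vanish on the corresponding edges. A threshold lies between $z$ and $z'$, so $|\beta|$ and $|\beta'-1|$ are at most $C\alpha|h|$ on that interval. Thus $|u|\le C|h|$, $|v|\le Ch^2$, and
$$\operatorname{div}V=\tan\alpha+\cot\alpha\,\{\beta'(z)+\beta'(z')-1\}=\cot\alpha+O(1+|h|).$$

*Bounded cells with $\omega=0$.* Suppose that the common interval has midpoint $y_0$ and half-length $L$. With $y=g\cos\alpha-y_0$, the cell is $|y|+|h|\sin\alpha<L$. Set $(u,v)=-\kappa(y,h)$, where $\kappa=|h|\cos\alpha/L$. On the boundary, the total derivative of $|y|+|h|\sin\alpha$ is $-\kappa L+|h|\cos\alpha=0$.

*Unbounded cells with $\omega=0$.* These are $\pm g\cos\alpha-|h|\sin\alpha>\max\mathcal T$. Set $(u,v)=(\pm|h|\cos\alpha,0)$.

In the last two cases $\operatorname{div}V=O(1+|h|)$. On all cells, therefore,
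$$|V|\le C(1+|\zeta|)^2,\qquad D:=\operatorname{div}V-V\cdot\zeta=\omega\cot\alpha+O((1+|\zeta|)^3).$$
The left side of (3) is the sum, over cells, of the outward flux of $F\varphi_2V$. By the divergence theorem, (3) holds with $(\sigma,\xi)=(D,V)$. Taking $F$ to depend only on $\ell$ gives $s=\mathbf E[D\mid\ell]$. Consequently
$$\|s-\omega\cot\alpha\|_4\le C,\qquad\|D-s\|_4\le C.$$
By (2), $\mathbf Es^2\le C/\alpha$. The event $zz'<0$ is determined by $\ell$ and has probability $2\alpha/\pi$. Its information gives $\mathbf Es^2\ge2/(\pi\alpha)$.

(a) A standard Gaussian conditioned on a convex set is a 1-Lipschitz image of the standard Gaussian [3]. The latter satisfies $\|f-\mathbf Ef\|_{4/3}\le C\|\nabla f\|_{4/3}$ [16]. Apply this on each cell. Since $\mathbf E[D-s\mid\ell]=0$,
$$|\mathbf E(D-s)F|\le\|D-s\|_4\,\|F-\mathbf E[F\mid\ell]\|_{4/3}\le C\|\nabla_\zeta F\|_{4/3}.$$
By Hahn–Banach, there is a field $V'$ with $\|V'\|_4\le C$ and $\mathbf E(D-s)F=\mathbf E[V'\cdot\nabla_\zeta F]$ for all $F$. Take $\xi=V+V'$.

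(b) Let $\chi=\min\{1,(2-4\delta/\eta)_+\}$. Multiplying $V$ by $\chi$ leaves the flux unchanged. So (3) holds with
$$\xi_\eta=\chi V,\qquad\sigma_\eta=\chi D+V\cdot\nabla\chi.$$
Taking $F=1$ gives $\mathbf E\sigma_\eta=0$. The bounds on $\xi_\eta$ follow from (2) and the bound on $V$. Finally,
$$\sigma_\eta-s=\chi(D-s)+V\cdot\nabla\chi-(1-\chi)s.$$
The first two terms have second moments at most $C$ and $C/\eta$. By (2),
$$\mathbf E[\omega\mathbf 1\{\delta>\eta/4\}]\le4\mathbf E[\omega\delta]/\eta\le C\alpha^2/\eta,$$
so the third has second moment at most $C(1+1/\eta)$. $\square$

In particular, $I(\rho)\asymp(1-\rho)^{-3/2}$ on $[0,1)$, in agreement with [15]. The expected Hamming distance of the codes is $k\mathbf E\omega\asymp k\sqrt{1-\rho}$.

### A.2 Integration by parts along rotations

Write $\nabla_j$ for the gradient in $\zeta_j$ with all labels held fixed.

**Lemma A.2.** *Let $n\ge8$, and let $T$ be invariant, smooth and compactly supported in $A$. Fix $J\subseteq[k]$ of size $m\le n/2$, the rows $Z_J$, and a matrix $X\in\mathbb R^{m\times2}$ with rows $\xi_j$, $j\in J$. Let $B$ be standard Gaussian. Independently, let the $\zeta_i$, $i\notin J$, be independent with density proportional to $w\varphi_2$, where $\sqrt w$ is bounded, Lipschitz, and zero near the cell boundaries. Then*
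$$\mathbf E\sum_{j\in J}\xi_j\cdot\nabla_jT=\mathbf E[T(R_1+R_2)],$$
*where $R_1,R_2$ do not depend on $T$, and*
$$\mathbf E[R_1^2\mid Z]\le\frac Cd\|X\|^2\|Z\|^2,\qquad \mathbf E[R_2^2\mid Z]\le\frac Cd\|X\|^2\sum_{i\notin J}|\nabla\log w(\zeta_i)|^2.$$

*Proof.* For any $\Xi\in\mathbb R^{n\times2}$, the matrix $[B\Xi\ \ {-Z\Xi^\top}]$ equals $A$ times a skew-symmetric matrix. Invariance gives the pointwise identity $\langle B\Xi,\nabla_ZT\rangle=\langle Z\Xi^\top,\nabla_BT\rangle$. Put
$$W=B_JB_J^\top,\qquad \Xi=B_J^\top W^{-1}X,\qquad M=Z_JX^\top.$$
Since $B_J\Xi=X$,
$$\sum_{j\in J}\xi_j\cdot\nabla_jT=\langle Z\Xi^\top,\nabla_BT\rangle-\sum_{i\notin J}(B_i\Xi)\cdot\nabla_iT.\tag{4}$$

We compute the divergence of $Z\Xi^\top$ in $B$. Rows outside $J$ contribute zero. The rows in $J$ form $MW^{-1}B_J$, whose differential is
$$H\mapsto MW^{-1}H(\mathbf I-B_J^\top W^{-1}B_J)-MW^{-1}B_JH^\top W^{-1}B_J.$$
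The two terms have traces $(n-m)\operatorname{tr}(MW^{-1})$ and $-\operatorname{tr}(MW^{-1})$. Gaussian integration by parts thus replaces the first term on the right of (4) by $T$ times
$$\operatorname{tr}M+\sum_{i\notin J}(B_i\Xi)\cdot\zeta_i-(n-m-1)\operatorname{tr}(MW^{-1}).$$
To justify this at singular $W$, use $(W+\epsilon\mathbf I)^{-1}$ and let $\epsilon\downarrow0$. For fixed $Z$, the field and its derivatives are dominated by a multiple of the integrable function $1+\operatorname{tr}W^{-1}$.

Integration by parts in $\zeta_i$ replaces $(B_i\Xi)\cdot\nabla_iT$ by $T\,(B_i\Xi)\cdot(\zeta_i-\nabla\log w(\zeta_i))$. There is no boundary term, because $w$ vanishes wherever the label changes. The identity follows with
$$R_1=\operatorname{tr}\big(M\{\mathbf I-(n-m-1)W^{-1}\}\big),\qquad R_2=\sum_{i\notin J}(B_i\Xi)\cdot\nabla\log w(\zeta_i).$$

Let $f=n-m\ge\max\{4,n/2\}$. By [17], $\mathbf EW^{-1}=\mathbf I/(f-1)$, and the diagonal and off-diagonal entries of $W^{-1}$ have variances
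$$\frac2{(f-1)^2(f-3)}\quad\text{and}\quad\frac1{f(f-1)(f-3)}.$$
Orthogonal invariance gives $\mathbf E(y^\top\{\mathbf I-(f-1)W^{-1}\}y')^2\le C|y|^2|y'|^2/d$ for fixed $y,y'$. The variable $R_1$ is a sum of two such forms, with columns of $X$ and $Z_J$, which proves its bound. Given $B_J$ and $Z$, the summands of $R_2$ are independent and centered. Its bound follows from $\mathbf E\|\Xi\|^2=\|X\|^2/(f-1)$. $\square$

### A.3 Reconstructions

We use the following result [2, Theorem 6]. For $d\ge4$ and $\epsilon<1/4$, a homogeneous halfspace consistent with $C(d+\log(1/p))/\epsilon$ noiseless examples from a centered log-concave distribution has error at most $\epsilon$ with probability at least $1-p$. Here $C$ is absolute. For Gaussian examples, the error is the angle to the target divided by $\pi$.

Let $k\ge C_0d$, and let $\widehat x$ be the maximum margin reconstruction of $x$ from at least $k/5$ rows. It is almost surely unique and commutes with orthogonal maps. We set it to zero if the signs are infeasible. After enlarging $C$, the cited result gives $\mathbf P\{\angle(\widehat x,x)>C(d+t)/k\}\le e^{-t}$ for all $t>0$.

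Write $\widehat x=\mu x+e$ with $e\perp x$. The law of $\mu$ does not depend on $x$. For $C_0$ large enough,
$$\mathbf E|\widehat x-x|^2\le Cd^2/k^2,\qquad \bar\mu:=\mathbf E\mu\ge\tfrac12,\qquad \mathbf P(\mu<\tfrac12)\le e^{-ck}.\tag{5}$$

**Lemma A.3.** *Let $k\ge C_0d$. For the four reconstructions of §3 and $i\ne j$, let $\rho_{ij}\in\{1,\rho\}$ be the inner product of their targets. Then*
$$G_{ij}=\mu_i\mu_j\rho_{ij}+\Delta_{ij},\qquad \mathbf E\Delta_{ij}=0,\qquad \mathbf E\Delta_{ij}^2\le C\gamma^2,$$
*where $\gamma^2=\alpha^2d/k^2+d^3/k^4$.*

*Proof.* Let $y_i$ be the target of $\widehat x_i$. Invariance under orthogonal maps fixing $y_i$, together with (5), gives
$$\mathbf Ee_i=0,\qquad \mathbf Ee_ie_i^\top\preceq C(d/k^2)(\mathbf I-y_iy_i^\top).$$
Now $\Delta_{ij}=\mu_i\langle y_i,e_j\rangle+\mu_j\langle e_i,y_j\rangle+\langle e_i,e_j\rangle$. By independence of the blocks, each term is centered. The first two have second moments at most $C(1-\rho_{ij}^2)d/k^2$, and the last at most $Cd(d/k^2)^2$. $\square$

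## B Proof of Theorem 1

In the parameter $\alpha$, we must show that the score exists and that $\mathbf ES^2-k\mathbf Es^2\asymp k^2/d$.

### B.1 Existence of the score and the upper bound

We first prove that, for $T$ as in Lemma A.2,
$$\Big|\frac d{d\alpha}\mathbf ET-\mathbf E[TS^0]\Big|\le\frac{Ck}{\sqrt d}\|T\|_2.\tag{6}$$
Give each row its own angle. The partial derivatives of $\mathbf ET$ are the boundary integrals of Lemma A.1, and they are continuous by dominated convergence. The derivative in (6) is their sum. We may therefore apply (3) to each row, conditionally on everything else.

**Case 1: $k\le n/2$.** Use Lemma A.1(a) in every row, and then Lemma A.2 with $J=[k]$. The difference in (6) equals $\mathbf E[TR_1]$. Since $\|\xi\|_4\le C$, we have $\mathbf E\|X\|^2\|Z\|^2\le Ck^2$. This proves (6).

**Case 2: $k>n/2$.** Put $m=\lfloor n/2\rfloor\ge4$. Draw independent $U_j\in[1,2]$, independent of $A$, with $\mathbf P(U_j>t)=(2-t)^2$. Set $Y_j=U_j\delta(\zeta_j)$. These variables have a continuous distribution function satisfying $F_Y(t)\le Ct$.

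Let $J$ index the $m$ smallest $Y_j$, and let $\eta$ be the $m$th smallest value. Let $\eta_j$ be the $(m-1)$th smallest value after deleting row $j$. It is independent of $\zeta_j$, so we may use Lemma A.1(b) in row $j$ with width $\eta_j$.

The resulting terms agree with those at the common width $\eta$:
$$\sigma_j:=\sigma_{\eta_j}(\zeta_j)=\sigma_\eta(\zeta_j),\qquad \xi_j:=\xi_{\eta_j}(\zeta_j)=\xi_\eta(\zeta_j).\tag{7}$$
Indeed, $\eta_j\le\eta$ always. If $\delta(\zeta_j)<\eta/2$, then $Y_j<\eta$, so $j\in J$ and $\eta_j=\eta$. Otherwise all terms in (7) vanish. In particular, $\xi_j=0$ for $j\notin J$.

Condition on $J$ and $(\zeta_j,U_j)_{j\in J}$. The remaining $\zeta_i$ are independent, with density proportional to $w_\eta\varphi_2$, where
$$w_\eta(\zeta)=\min\{1,(2-\eta/\delta(\zeta))_+\}^2$$
is the probability that $U\delta(\zeta)>\eta$. The ratio $|\nabla w_\eta|^2/w_\eta$ is at most $64/\eta^2$ on $\{\eta/2<\delta<\eta\}$, and we take it to be zero elsewhere. Thus, for fixed $\eta$ and standard Gaussian $\zeta$,
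$$\mathbf E[|\nabla w_\eta|^2/w_\eta]\le C/\eta.\tag{8}$$
Lemma A.2 applies conditionally and yields
$$\frac d{d\alpha}\mathbf ET-\mathbf E[TS^0]=\mathbf E[T(R_0+R_1+R_2)],\qquad R_0=\sum_j(\sigma_j-s_j).$$
We show that each remainder has second moment at most $Ck^2/d$.

*The term $R_0$.* The variable $F_Y(\eta_j)$ has the $\mathrm{Beta}(m-1,k-m+1)$ law. Hence
$$\mathbf E\eta_j^{-1}\le C\,\mathbf E[1/F_Y(\eta_j)]=C\,\frac{k-1}{m-2}.$$
By Lemma A.1(b), $\mathbf E(\sigma_j-s_j)^2\le Ck/d$.

The summands of $R_0$ are uncorrelated. For $i\ne j$, we have $\mathbf Es_is_j=0$. Also $\mathbf E\sigma_is_j=0$, because $\sigma_i$ is centered given the other rows and their $U$'s. For the remaining product, let $\eta'\le\eta$ be the $(m-2)$th smallest value after deleting rows $i,j$. If both $\delta(\zeta_i)$ and $\delta(\zeta_j)$ are below $\eta/2$, then $\eta'=\eta$. Otherwise both sides of
$$\sigma_i\sigma_j=\sigma_{\eta'}(\zeta_i)\,\sigma_{\eta'}(\zeta_j)$$
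vanish. So this identity always holds. Given $\eta'$, its factors are independent and centered. It follows that $\mathbf ER_0^2\le Ck^2/d$.

*The term $R_1$.* The bound $|\xi_j|\le C(1+|\zeta_j|)^2$ gives $\mathbf E\|X\|^2\|Z\|^2\le Ck^2$.

*The term $R_2$.* By Lemma A.2,
$$\mathbf ER_2^2\le\frac Cd\sum_{i\ne j}\mathbf E\Big[|\xi_\eta(\zeta_j)|^2\,\mathbf 1\{Y_i>\eta\}\,|\nabla\log w_\eta(\zeta_i)|^2\Big].$$
An integrand is nonzero only if $Y_j<\eta<Y_i$. In that case $\eta$ equals $\eta''$, the $(m-1)$th smallest value after deleting rows $i,j$. Replacing $\eta$ by $\eta''$ can therefore only increase the integrand. Given $\eta''$, the expectation factors over the two rows. By Lemma A.1(b) and (8), it is at most $(C\eta'')(C/\eta'')\le C$. Hence $\mathbf ER_2^2\le Ck^2/d$, and (6) follows.

**Passing to the score.** Averaging $T$ over rotations preserves $\mathbf ET$ for all $\alpha$ and preserves $\mathbf E[TS^0]$. It does not increase $\|T\|_2$. So (6) holds under $\mathbf P_\rho$ for every smooth compactly supported $T$. The Riesz theorem gives $R$ with $\mathbf ER^2\le Ck^2/d$ such that $S=S^0+R$ satisfies the score identity for these $T$.

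Approximate a general $T$ by such functions in $L^2(\nu)$. Since $p_\rho\le1$ and $\|S\|_2$ is locally bounded in $\alpha$, the expectations and their derivatives converge locally uniformly. This proves (1).

For a function $T$ of the codes alone, the derivative of $\mathbf ET$ is also $\mathbf E[TS^0]$. Thus $\mathbf E[R\mid q,q']=0$, and
$$\mathcal E:=\mathbf ES^2-k\mathbf Es^2=\mathbf ER^2\le Ck^2/d.$$

### B.2 The lower bound

By Cauchy–Schwarz, every $T\in L^2(\nu)$ with $\mathbf ET^2>0$ satisfies
$$\mathcal E\ge\frac{\big(\frac d{d\alpha}\mathbf ET-\mathbf E[TS^0]\big)^2}{\mathbf ET^2}.\tag{9}$$
We fix $\alpha_0$, with similarity $\rho_0$, and choose an invariant statistic in each of three ranges.

**Range 1: $k\le C_2d$, for any fixed $C_2$.** Let $t_*=\max\mathcal T\ge0$, and let $\ell_*$ be the cell $\{z,z'>t_*\}$. Its probability $\pi_*$ is at least $c$. By symmetry, $\mathbf E[\zeta\mid\ell_*]=(\bar g(\alpha),0)$. We first show that $\bar g\bar g'\ge c$.

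With $H=(t_*+|h|\sin\alpha)/\cos\alpha$ and $\bar\Phi$ the normal tail function,
$$\bar g=\mathbf E\varphi(H)/\mathbf E\bar\Phi(H).$$
This function is positive and $C^1$ on $[0,\pi/4]$, and $\bar g'(0)=\mathbf E|h|\,(\varphi/\bar\Phi)'(t_*)>0$.

For $\alpha>0$, the conditional density of $g$ is proportional to $\varphi(g)\Psi(y)$. Here $y=(g\cos\alpha-t_*)/\sin\alpha>0$ and $\Psi(y)=\int_0^y\varphi$. Since $\Psi(0)=0$, differentiation gives $\bar g'=\operatorname{Cov}(g,\partial_\alpha\log\Psi(y)\mid\ell_*)$. Moreover,
$$-\partial_\alpha\log\Psi(y)=\frac{t_*/(y\cos\alpha)+\tan\alpha+\cot\alpha}{\int_0^1e^{y^2(1-u^2)/2}\,du}$$
is strictly decreasing in $y$, hence in $g$. So $\bar g'>0$, and compactness gives $\bar g\bar g'\ge c$.

Now take a statistic of the kind used to estimate signal strength in regression [5]:
$$T=\sum_{i\ne j}\mathbf 1\{\ell_i=\ell_j=\ell_*\}\big(\langle a_i,a_j\rangle-\bar g(\alpha_0)^2\big).$$
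Its mean is $k(k-1)\pi_*^2\{\bar g(\alpha)^2-\bar g(\alpha_0)^2\}$, whose derivative at $\alpha_0$ is at least $ck^2$. At $\alpha_0$ we have $\mathbf E[T\mid q,q']=0$, so $\mathbf E[TS^0]=0$.

Split $\langle a_i,a_j\rangle=B_i\cdot B_j+\zeta_i\cdot\zeta_j$. The terms involving $B$ are uncorrelated across unordered pairs. The remaining terms are centered, have bounded variance, and are independent for disjoint pairs. Hence $\mathbf ET^2\le C(k^2d+k^3)$. By (9), $\mathcal E\ge ck^2/(d+k)$, which suffices in this range.

**Range 2: $k\ge C_2d$ and $k\alpha\le d$.** Take $C_2\ge C_0$. Reconstruct $\widehat x$ from the first $k_0=\lfloor k/2\rfloor$ rows. With $\eta=C_1d/k$, set
$$T=\sum_{j>k_0}\big(\mathbf 1\{|\langle a_j,\widehat x\rangle|\le\eta\}-\mathbf P(|g|\le\eta)\big).$$
Given the first block, $T$ is a centered binomial variable for every $\alpha$. Its mean has derivative zero, and $\mathbf ET^2\le k\eta$. Conditional independence and Lemma A.1 give
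$$\mathbf E[TS^0]\ge(k-k_0)\Big\{\cot\alpha\ \mathbf P\big(z_kz_k'<0,\ |\langle a_k,\widehat x\rangle|\le\eta\big)-C\sqrt\eta\Big\}.$$

The event $z_kz_k'<0$ has probability $2\alpha/\pi$ and depends only on the direction of $\zeta_k$. Conditionally on it, $\mathbf E|\zeta_k|^2=2$, $\mathbf Ea_ka_k^\top\preceq2\mathbf I$, and $|z_k|\le2\alpha|\zeta_k|$. By (5),
$$\mathbf E[\langle a_k,\widehat x\rangle^2\mid z_kz_k'<0]\le16\alpha^2+4\mathbf E|\widehat x-x|^2\le Cd^2/k^2.$$
Choose $C_1$ so that, by Markov's inequality, $|\langle a_k,\widehat x\rangle|\le\eta$ has conditional probability at least $1/2$. The first term in braces is then at least $\alpha\cot\alpha/\pi\ge1/4$. Next choose $C_2$ so that $C\sqrt\eta\le1/8$. We obtain $\mathbf E[TS^0]\ge k/16$, and (9) gives $\mathcal E\ge ck/\eta\ge ck^2/d$.

**Range 3: $k\alpha\ge C_3d$, with $C_3\ge\max\{1,C_0\}$.** Lemma A.3 applies, and $\gamma^2\le2\alpha^2d/k^2$.

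If $\rho_0\le\gamma$, take $T=G_{13}$. Its mean $\bar\mu^2\cos2\alpha$ has derivative of magnitude at least $c\alpha$, while $\|T\|_2\le C\gamma$ at $\alpha_0$.

If $\rho_0>\gamma$, take $T=G_{13}G_{24}-\rho_0^2G_{12}G_{34}$. Its mean is $\bar\mu^4(\cos^22\alpha-\rho_0^2)$, with derivative of magnitude at least $c\rho_0\alpha$ at $\alpha_0$. There the terms $\rho_0^2\mu_1\mu_2\mu_3\mu_4$ cancel. Errors from disjoint blocks are independent, so $\|T\|_2\le C(\rho_0\gamma+\gamma^2)\le C\rho_0\gamma$.

In either case, the score identity gives $\mathbf ES^2\ge c\alpha^2/\gamma^2\ge ck^2/d$, with $c$ independent of $C_3$. Meanwhile $k\mathbf Es^2\le Ck/\alpha\le(C/C_3)k^2/d$. Choosing $C_3$ large proves $\mathcal E\ge ck^2/d$.

**The remaining values.** If $d<k\alpha<C_3d$, use only the first $k'=\lfloor d/\alpha\rfloor$ rows. Then $k/(2C_3)\le k'\le k$, and Range 1 or 2 applies to $k'$. The unused rows do not affect the right side of (9). This completes the proof. $\square$

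## C Proof of Theorem 2

We use a weighted form of the van Trees argument [7]. Truncation does not increase risk, so assume $\widehat\rho\in[0,1]$. Scores now refer to $\rho$. By Theorem 1, $\psi(\rho)=\mathbf E_\rho\widehat\rho$ is Lipschitz on $[1-r,1-r/2]$, and $\psi'=\mathbf E_\rho[(\widehat\rho-\rho)S]$.

Let $\lambda$ be the squared-sine probability density on that interval. It vanishes at the endpoints, and $\int\lambda'^2/\lambda\le C/r^2$. Integration by parts gives
$$1=\int\{\lambda\psi'+\lambda'(\psi-\rho)\}\,d\rho=\int\mathbf E_\rho[(\widehat\rho-\rho)(\lambda S+\lambda')]\,d\rho.$$
Since $\mathbf E_\rho S=0$, Cauchy–Schwarz yields
$$1\le\int\lambda\,kI\,\mathbf E_\rho(\widehat\rho-\rho)^2\,d\rho\ \cdot\int\frac{\lambda\,\mathcal I_{k,d}+\lambda'^2/\lambda}{kI}\,d\rho.$$
The first factor averages normalized risks of pairs in $\mathcal P_r$, so it is at most their supremum. By Theorem 1 and $I\asymp r^{-3/2}$, the second is at most $1+Ck\sqrt r/d+C/(k\sqrt r)$. $\square$

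## D Proof of Theorem 3

(i) Let $\Delta=\max_{i\ne j}|\Delta_{ij}|$, so that $\mathbf E\Delta^2\le C\gamma^2$ by Lemma A.3. Suppose that all $\mu_i\ge1/2$ and $\Delta\le1/8$. Divide the numerator and denominator under the root in $\widetilde\rho$ by $\mu_1\mu_2\mu_3\mu_4$. Their square roots are then within $4\Delta$ of $\rho$ and of $1$, respectively. Thus $|\widetilde\rho-\rho|\le16\Delta$.

By (5) and Markov's inequality, the complementary event has probability at most $4e^{-ck}+64\mathbf E\Delta^2\le C\gamma^2$. Here we used $e^{-ck}\le Ck^{-4}$. The error never exceeds one, so $\mathbf E(\widetilde\rho-\rho)^2\le C\gamma^2$.

(ii) The lower bound follows from Theorem 2 and $I\asymp r^{-3/2}$. If $k\sqrt r\ge C_0d$, part (i) gives risk at most $Crd/k^2$.

Otherwise we use the signs. Put $\theta=\arccos\rho\asymp\sqrt r$ and $\widehat\theta=(\pi/k)\#\{j:z_jz_j'<0\}$. The one-bit MLE is $\cos\widehat\theta$. Since $k\theta\ge1$, binomial moments give
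$$\mathbf E(\widehat\theta-\theta)^2=\frac{\theta(\pi-\theta)}k,\qquad \mathbf E(\widehat\theta-\theta)^4\le\frac{C\theta^2}{k^2}.$$
Expanding the cosine to first order, we obtain
$$\mathbf E(\cos\widehat\theta-\rho)^2=\frac{\theta(\pi-\theta)\sin^2\theta}{k}\Big\{1+O\big((k\theta)^{-1/2}\big)\Big\}\le\frac{Cr^{3/2}}k.$$
This proves (ii). The last display holds whenever $k\sqrt r\ge1$, and for $b=1$ its leading term is exactly $1/(kI(\rho))$. It therefore also proves the attainment claim after Theorem 2. $\square$
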